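\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\title[Adjoint Relations in Recursive Control with Time Delay]
{Stochastic Recursive Optimal Control with Time Delay: A Short Proof of the
Adjoint Relations for Smooth Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the stochastic recursive optimal control problem of Shi and Zhang,
in which the state carries a pointwise and a distributed delay. Suppose that
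the coefficients are Lipschitz and continuously differentiable. Suppose also
that the value function is a $C^{1,2,1}$ function of time, the current state
$x$ and the distributed delay $x_1$, with a continuous mixed derivative in
$(x,x_1)$. We give a short proof of their relations among the value function,
the generalized Hamiltonian and the adjoint processes. It\^o's formula is
applied along a constant translate of the optimal trajectory, and the resulting
identity is differentiated in the translation. No third derivative, mixed
time-space derivative or variational equation appears, and the same identity
shows that the third adjoint process vanishes. We also show that their
sufficient condition for a smooth finite dimensional solution of the
Hamilton--Jacobi--Bellman equation is false as printed. For the same affine
dependence on the pointwise delay, we replace it by an exact reduction.
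\end{abstract}

\maketitle

\section{Introduction}

When the evolution of a controlled system depends on its past, the natural
state is a path segment and the control problem is infinite dimensional. A
tractable case arises when the past enters through one delayed value and one
exponentially weighted average. Elsanosi et al.\ \cite{EOS} solved problems of
this type, and \O ksendal and Sulem \cite{OS} gave a sufficient maximum
principle with three adjoint processes, the third of which is required to
vanish. Larssen and Risebro \cite{LR} studied when the
Hamilton--Jacobi--Bellman (HJB) equation is finite dimensional. Bauer and
Rieder \cite{BR} removed the delay by a change of variables.

In a recursive problem the cost is given by a backward stochastic differential
equation (BSDE); see Pardoux and Peng \cite{PP} and El Karoui et al.\
\cite{EPQ}. Chen and Wu \cite{CW} developed dynamic programming for recursive
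problems with delay. Shi and Zhang \cite{SZ} connected it with the maximum
principle in the following setting.

Let $W$ be a one-dimensional Brownian motion, and let $(\cF^s_t)_{t\ge s}$ be
the augmented filtration of its increments after time $s$. Fix $T>0$, a delay
$\delta>0$, a constant $\lambda\in\R$ and a nonempty set $\U\subset\R$. Denote
by $\cU[s,T]$ the set of $\U$-valued $(\cF^s_t)$-progressive processes. For
$s\in[0,T)$, $\psi\in C([-\delta,0];\R)$ and $u(\cdot)\in\cU[s,T]$, consider
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(t)&=b(t,\bX(t),u(t))\,dt+\sigma(t,\bX(t),u(t))\,dW(t),\\
-dY(t)&=f(t,\bX(t),Y(t),Z(t),u(t))\,dt-Z(t)\,dW(t),\qquad t\in[s,T],\\
X_s&=\psi,\qquad Y(T)=\phi(X(T),X_1(T)).
\end{aligned}\right.
\end{equation}
Here $X_t$ is the segment $X(t+\cdot)$ on $[-\delta,0]$, and
\[
\bX=(X,X_1,X_2),\qquad
X_1(t)=\int_{t-\delta}^te^{\lambda(r-t)}X(r)\,dr,\qquad X_2(t)=X(t-\delta).
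\]

\noindent\textbf{Problem (SROCPD).} Minimize $J(s,\psi;u(\cdot)):=-Y(s)$ over
$\cU[s,T]$.
\medskip

The infimum $V(s,\psi)$ is the value function, and $V(T,\cdot):=-\phi$. Two
theorems about it are designated as main results in \cite{SZ}. (All statements
and numbers quoted from that paper refer to the preprint.)

Our principal subject is \cite[Theorem 3.2]{SZ}, which expresses the adjoint
processes through the derivatives of a smooth $V=V(s,x,x_1)$. Two methods are
in use for results of this kind. The first differentiates the HJB equation,
applies It\^o's formula to each first derivative of $V$, and cancels the third
order and time-space derivatives between the two expressions. It appears in
Yong and Zhou \cite[Chapter 5]{YZ}, Shi and Yu \cite{SY} and \cite{SZ}, and in
recent work such as Dong et al.\ \cite{DMZ} and Cui et al.\ \cite{CNW}. The
second perturbs the initial state, linearizes the system, estimates the
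remainders and uses duality. It also applies to nonsmooth $V$; see \cite{YZ}
and Nie et al.\ \cite{NSW}. Meng and Shi \cite[Theorem 4.1]{MS} used it for the
present problem to locate the first adjoint process, assuming that the third
one is zero.

We keep the classical observation that the residual of the HJB equation is
smallest on the optimal trajectory. However, we integrate the residual along a
translate of that trajectory \emph{before} differentiating it. The terms that
the first method must compute and cancel then never arise, and there is no
perturbed system to solve or estimate. One identity yields all three backward
adjoint equations. This proves \cite[Theorem 3.2]{SZ} in full, with its
misprints corrected (Theorem \ref{main} and Remark \ref{compare}). We need
Lipschitz $C^1$ coefficients, $V\in C^{1,2,1}$, and continuity of the one mixed
derivative that occurs in the conclusion. The vanishing of the third adjoint
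process is part of that conclusion.

The other result, \cite[Theorem 2.7]{SZ}, asserts that a first order system for
the coefficients guarantees a smooth finite dimensional solution of the HJB
equation. It cannot be proved as printed, and we give two counterexamples. For
coefficients of the affine form assumed there, Theorem \ref{red} gives an exact
reduction of the equation instead. It does not assert that a smooth solution
always exists.

Section 2 contains two preliminary lemmas and the reduction. The main theorem
is proved in Section 3, which can be read directly after Section 2.1. Section 4
treats a portfolio problem whose value function is not three times
differentiable, and Section 5 concludes.

\section{Preliminaries and the Finite Dimensional HJB Equation}

Write $\bx=(x,x_1,x_2)$. We use the following assumptions.

\smallskip
\noindent(A1) The functions $b,\sigma,f,\phi$ are deterministic, continuous,
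and Lipschitz in $(\bx,y,z)$ uniformly in $(t,u)$. Moreover
$|b|+|\sigma|+|f(t,\bx,0,0,u)|\le C(1+|\bx|)$.

\smallskip
\noindent(A2) These functions are continuously differentiable in $(\bx,y,z)$.

\smallskip
\noindent(A3) The value function depends on $\psi$ only through $x=\psi(0)$ and
$x_1=\int_{-\delta}^0e^{\lambda r}\psi(r)\,dr$, and
$V=V(t,x,x_1)\in C^{1,2,1}([0,T]\times\R^2)$.

\smallskip
We take for granted the basic theory of Lipschitz equations \cite{Mo,PP,EPQ}.
Under (A1), system \eqref{state} has a unique solution, and for $n\ge2$,
\begin{equation}\label{moments}
\E\Big[\sup_{[s,T]}\big(|X|^n+|Y|^2\big)+\int_s^T|Z|^2dt\Big]\le C,\qquad
\E\sup_{r\in[s,t]}|X(r)-X(s)|^n\le C(t-s)^{n/2},
\end{equation}
where $C$ depends on $n$ and $\psi$ but not on the control. Two solutions
started at time $t$ from square integrable $\cF^s_t$-measurable paths
$\psi,\psi'$, with the same control, satisfy
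\begin{equation}\label{stab}
|Y(t)-Y'(t)|\le C\|\psi-\psi'\|_\infty\quad\text{a.s.},
\end{equation}
with $C$ independent of $t$, the paths and the control. If the initial paths
and controls of two such solutions agree on an event of $\cF^s_t$, so do the
solutions.

Since $\delta>0$, the linear map $\psi\mapsto\bx=(x,x_1,\psi(-\delta))$ is onto
$\R^3$, so it has a bounded linear right inverse. By \eqref{stab}, a value
function satisfying (A3) therefore has a bounded gradient.

\subsection{The residual}
Let $\nabla$ be the gradient in $\bx$. We regard $V$ and $\phi$ as functions of
$\bx$ that are constant in $x_2$, so that $\nabla V=(V_x,V_{x_1},0)$. Put
\begin{align*}
B(t,\bx,u)&:=\big(b(t,\bx,u),\ x-\lambda x_1-e^{-\lambda\delta}x_2,\ 0\big),\\
G(t,\bx,u)&:=-B\cdot\nabla V-\tfrac12\sigma^2V_{xx}
 +f(t,\bx,-V,-\sigma V_x,u),\\
R(t,\bx,u)&:=V_t-G(t,\bx,u).
\end{align*}
Thus $G$ is the generalized Hamiltonian of \cite{SZ} evaluated at
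$(-V,-V_x,-V_{xx},-V_{x_1})$, and the generalized HJB equation reads
\begin{equation}\label{HJB}
\inf_{u\in\U}R(t,\bx,u)=0\quad\text{for all }(t,\bx),\qquad V(T,\cdot)=-\phi.
\end{equation}
We call $R$ the residual. The process $X_1$ is continuously differentiable, and
its derivative is the second component of $B$. Hence, as in \cite{EOS}, the
ordinary It\^o formula gives, for any $V\in C^{1,2,1}$,
\begin{equation}\label{ito}
dV(t,\bX(t))=\big(V_t+B\cdot\nabla V+\tfrac12\sigma^2V_{xx}\big)dt
 +\sigma V_x\,dW.
\end{equation}

The next two lemmas use standard arguments: the linearization of a BSDE
\cite{EPQ} and the concatenation of nearly optimal controls. They take the
place of the dynamic programming results that \cite{SZ} quotes from \cite{CW}.
We prove them so that no such result has to be assumed.

\begin{lemma}\label{gap}
Assume {\rm(A1)}, and let $V\in C^{1,2,1}$ be any function with bounded
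gradient. For a solution of \eqref{state}, put
$\Delta(t):=-V(t,\bX(t))-Y(t)$. Then, for every stopping time $\tau\in[s,T]$,
\begin{equation}\label{gapid}
\Delta(s)=\E\Big[\cE(\tau)\Delta(\tau)
 +\int_s^\tau\cE(r)R(r,\bX(r),u(r))\,dr\Big].
\end{equation}
Here $\cE>0$ solves $d\cE=\cE(\alpha\,dt+\beta\,dW)$, $\cE(s)=1$, for some
progressive $\alpha,\beta$ bounded by the Lipschitz constant of $f$.
\end{lemma}

\begin{proof}
Let $\Lambda:=-\sigma V_x-Z$, and write
$f(t,\bX,-V,-\sigma V_x,u)-f(t,\bX,Y,Z,u)=\alpha\Delta+\beta\Lambda$ with
difference quotients $\alpha,\beta$. By \eqref{ito},
$d\Delta=-(R+\alpha\Delta+\beta\Lambda)dt+\Lambda\,dW$, so
\[
d(\cE\Delta)=-\cE R\,dt+\cE(\Lambda+\beta\Delta)\,dW.
\]
The stochastic integral is a martingale, because $\sup\cE$, $\Delta$ and
$\Lambda$ are square integrable.
\end{proof}

\begin{lemma}\label{pos}
Under {\rm(A1)} and {\rm(A3)}, the residual of the value function satisfies
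$R\ge0$ on $[0,T]\times\R^3\times\U$.
\end{lemma}

\begin{proof}
Otherwise, by continuity, there are $s<T$, $\bx$, $u$ and $\eta>0$ such that
$R(r,\bx',u)\le-\eta$ whenever $s\le r\le s+\eta$ and $|\bx'-\bx|\le\eta$.
Choose $\psi$ with $\bX(s)=\bx$, and let $t=s+\varepsilon$ with $\varepsilon>0$
small. Partition $C([-\delta,0];\R)$ into countably many Borel sets $A_i$ of
diameter at most $\varepsilon^2$. Choose $\psi_i\in A_i$ and an
$\varepsilon^2$-optimal control $u_i\in\cU[t,T]$ for $(t,\psi_i)$. Use the
constant control $u$ until time $t$, and then $u_i$ on $\{X_t\in A_i\}$. The
definition of $V$ gives $\Delta(s)\ge0$, and \eqref{stab} gives
$\Delta(t)\le C\varepsilon^2$.

Let $\tau:=t\wedge\inf\{r\ge s:|\bX(r)-\bx|\ge\eta\}$. Since $\psi$ is
continuous, for small $\varepsilon$ the event $\{\tau<t\}$ forces
$\sup_{[s,t]}|X-x|\ge\eta/2$. By \eqref{moments} with $n=16$, its probability
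is $O(\varepsilon^8)$. H\"older's inequality then gives
$\E[\cE(\tau)|\Delta(\tau)|;\tau<t]\le C\varepsilon^2$. Also
$\E\int_s^\tau\cE\,dr\ge\varepsilon\,\E[\inf_{[s,t]}\cE;\tau=t]
\ge\varepsilon/2$ for small $\varepsilon$. Now \eqref{gapid} yields
$0\le C\varepsilon^2-\eta\varepsilon/2$, which fails as
$\varepsilon\downarrow0$.
\end{proof}

\subsection{Reduction of the HJB equation}
In this subsection $V$ is the unknown in \eqref{HJB}. As in
\cite[Theorem 2.7]{SZ}, suppose that
\begin{equation}\label{affine}
b=b_1+b_2x_2,\qquad f=f_1+f_2x_2,\qquad
b_1,b_2,\sigma,f_1,f_2\ \text{ do not depend on }x_2.
\end{equation}
Set $\kappa:=e^{\lambda\delta}$ and
\[
D:=\partial_{x_1}-\kappa b_2\partial_x,\qquad
\hat b:=b_1+\kappa(x-\lambda x_1)b_2,\qquad
\hat f:=f_1+\kappa(x-\lambda x_1)f_2.
\]
The cited theorem claims that \eqref{HJB} has a smooth solution whenever
\begin{equation}\label{printed}
D\hat b=D\sigma=Df_1=D\phi=-\kappa f_2.
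\end{equation}
We first give a correct statement. Its change of variables is of the kind used
in \cite{LR,BR}.

\begin{theorem}\label{red}
Assume \eqref{affine}.

{\rm(i)} A function $V\in C^{1,2,1}$ with $V(T,\cdot)=-\phi$ solves \eqref{HJB}
if and only if, at every $(t,x,x_1)$,
\begin{equation}\label{split}
DV=-\kappa f_2\ \text{ for all }u\in\U,\qquad
\inf_{u\in\U}\big\{V_t+\hat bV_x+\tfrac12\sigma^2V_{xx}-\hat f\big\}=0,
\end{equation}
where $f_2$ and $\hat f$ are evaluated at $(y,z)=(-V,-\sigma V_x)$.

{\rm(ii)} Suppose in addition that {\rm(A2)} holds, that $b_2,f_2$ are $C^1$
functions of $t$ alone, and that
\begin{equation}\label{correct}
D\hat b=-\kappa b_2',\qquad D\sigma=0,\qquad
D\hat f+\kappa f_2\hat f_y=-\kappa f_2',\qquad
D\phi=\kappa f_2\ \text{ at }t=T.
\end{equation}
Then the $C^{1,2,1}$ solutions of \eqref{HJB} are exactly the functions
\begin{equation}\label{form}
V(t,x,x_1)=v(t,\zeta)-\kappa f_2(t)x_1,\qquad\zeta=x+\kappa b_2(t)x_1,
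\end{equation}
where $v\in C^{1,2}$ satisfies $v(T,\zeta)=-\phi(\zeta,0)$ and the delay-free
equation
\begin{equation}\label{oneD}
\inf_{u\in\U}\big\{v_t+\hat bv_\zeta+\tfrac12\sigma^2v_{\zeta\zeta}
 -\hat f\big\}=0,
\end{equation}
with coefficients evaluated at $(x,x_1,y,z)=(\zeta,0,-v,-\sigma v_\zeta)$.
\end{theorem}

\begin{proof}
(i) Substituting $x_2=\kappa(x-\lambda x_1-m)$, where $m$ ranges over $\R$,
gives
\[
R=\big\{V_t+\hat bV_x+\tfrac12\sigma^2V_{xx}-\hat f\big\}+m\,(DV+\kappa f_2).
\]
The claim follows because a nonnegative affine function of $m\in\R$ is
constant.

(ii) The first equation in \eqref{split} says that $V$ has the form
\eqref{form}, with $v=V(\cdot,\cdot,0)$. In terms of $v$, the second equation
and the terminal condition have the drift, diffusion, generator and terminal
function
\[
\hat b+\kappa b_2'x_1,\qquad\sigma,\qquad
\hat f(t,x,x_1,y+\kappa f_2x_1,z,u)+\kappa f_2'x_1,\qquad
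\phi-\kappa f_2(T)x_1.
\]
By \eqref{correct}, $D$ annihilates all four. Each therefore has the same value
at $(x,x_1)$ as at $(\zeta,0)$.
\end{proof}

\begin{remark}
The following examples satisfy (A1), (A2), \eqref{affine} and \eqref{printed},
yet \eqref{HJB} has no $C^{1,2,1}$ solution.

(a) Take $b_2=0$, $f_2=1$ and $b_1=\sigma=f_1=\phi=-\kappa x_1$. At $t=T$,
\eqref{split} requires $D\phi=\kappa$, whereas $D\phi=-\kappa$.

(b) Take $\U=[-1,1]$, $b=u$, $\sigma=f=0$ and $\phi(x)=\sqrt{1+x^2}$. Then
\eqref{oneD} is $v_t=|v_\zeta|$. A classical solution is nondecreasing along
lines of slope $\pm1$, so $v(0,\zeta)\le-\phi(|\zeta|+T)$. Along the solution
of $\dot\zeta=-v_\zeta/(v_\zeta^2+\varepsilon^2)^{1/2}$, $\zeta(0)=0$, it grows
at rate at most $\varepsilon$. Letting $\varepsilon\downarrow0$ gives
$v(0,0)\ge-\phi(T)$. Hence $v(0,\zeta)\le v(0,0)-\phi'(T)|\zeta|$, which
contradicts differentiability at $\zeta=0$.
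\end{remark}

\begin{remark}
Assume (A1), (A2), \eqref{affine} and \eqref{printed}, and suppose that $\phi$
is not affine. Then \eqref{HJB} has a $C^{1,2,1}$ solution if and only if
$f_2=0$ and \eqref{oneD}, with its terminal condition, has a $C^{1,2}$
solution. Indeed, letting $x_2\to\infty$ in the Lipschitz bounds shows that
$b_2,f_2$ depend only on $(t,u)$. In the equation $D\phi=-\kappa f_2$, the
function $\phi_x$ cannot be constant, since $\phi$ would then be affine. So
this equation forces $b_2,f_2$ to be constants. If a solution exists,
\eqref{split} at $t=T$ gives $D\phi=\kappa f_2$, hence $f_2=0$. Finally, for
constant $b_2$ and $f_2=0$, systems \eqref{printed} and \eqref{correct}
coincide.
\end{remark}

\section{Relationship with the Maximum Principle}

We return to the value function $V$. Let $u^*(\cdot)$ be optimal for
$(s,\psi)$, with states $(\bX^*,Y^*,Z^*)$. A star denotes evaluation along
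these processes. For $p=(p_1,p_2,p_3)$, $k=(k_1,k_2,0)$ and $q\in\R$, the
Hamiltonian of \cite{SZ} is
\[
H(t,\bx,y,z,u,p,q,k):=p\cdot B(t,\bx,u)+k_1\sigma(t,\bx,u)-qf(t,\bx,y,z,u).
\]
In vector form, the adjoint equation on $[s,T]$ is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dq&=q\,(f_y^*\,dt+f_z^*\,dW),&q(s)&=1,\\
-dp&=\nabla H^*\,dt-k\,dW,\qquad&p(T)&=-q(T)\nabla\phi(\bX^*(T)).
\end{aligned}\right.
\end{equation}
Solutions are understood to be adapted, with
$\E\big[\sup(|p|^2+q^2)+\int_s^T|k|^2dt\big]<\infty$.

\begin{theorem}\label{main}
Let {\rm(A1)--(A3)} hold, and let $u^*(\cdot)$ be optimal for
{\rm Problem (SROCPD)} at $(s,\psi)$. Evaluate $V$ and its derivatives at
$(t,X^*(t),X_1^*(t))$. Then, for a.e.\ $t\in[s,T]$, a.s.,
\begin{equation}\label{time}
V_t=G(t,\bX^*(t),u^*(t))=\max_{u\in\U}G(t,\bX^*(t),u).
\end{equation}
If also $V_{xx_1}:=\partial_{x_1}V_x$ exists and is continuous, then
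\eqref{adj} has a unique solution, namely
\begin{equation}\label{rel}
\left\{\begin{aligned}
p_1&=qV_x,\qquad\ \,k_1=q\,(\sigma^*V_{xx}+f_z^*V_x),\\
p_2&=qV_{x_1},\qquad k_2=q\,(\sigma^*V_{xx_1}+f_z^*V_{x_1}),\qquad p_3=0,\\
q(t)&=\exp\Big\{\int_s^tf_z^*\,dW
 +\int_s^t\big(f_y^*-\tfrac12|f_z^*|^2\big)dr\Big\}.
\end{aligned}\right.
\end{equation}
Almost surely, the formulas for $p,q$ hold for all $t$, and those for $k$ for
a.e.\ $t$.
\end{theorem}

\begin{proof}
\emph{Step 1: the residual vanishes on the optimal trajectory.}
For $u^*$ we have $\Delta(s)=\Delta(T)=0$. Since $R\ge0$ and $\cE>0$, identity
\eqref{gapid} gives $R(t,\bX^*(t),u^*(t))=0$ for a.e.\ $t$, a.s. Together with
$R\ge0$, this is \eqref{time}. By \eqref{ito}, the pair $(-V,-\sigma^*V_x)$ now
solves the BSDE in \eqref{state}, so it equals $(Y^*,Z^*)$.

\smallskip
\emph{Step 2: translate the trajectory.}
For $h\in\R^3$, let a superscript $h$ denote evaluation at
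$(t,\bX^*(t)+h,u^*(t))$, with $(y,z)=(-V^h,-\sigma^hV_x^h)$ in $f$. Formula
\eqref{ito} for the function $V(t,\cdot+h)$ can be written as
\begin{equation}\label{key}
V^h(t)-V^h(s)-\int_s^t\Gamma^h\,dr-\int_s^t\sigma^*V_x^h\,dW
 =\int_s^tR^h\,dr,
\end{equation}
where
\[
\Gamma^h:=f^h-(B^h-B^*)\cdot\nabla V^h
 -\tfrac12\big((\sigma^h)^2-(\sigma^*)^2\big)V_{xx}^h.
\]
The right side of \eqref{key} is nonnegative, and it is zero at $h=0$.

The left side has partial derivatives at $h=0$, as limits in probability.
Indeed, $V^h$, $V_x^h$ and $f^h$ are $C^1$ in $h$. In each of the two products
in $\Gamma^h$, the first factor is differentiable and vanishes at $h=0$, so the
second factor only has to be continuous. Thus
\[
\Gamma':=\nabla_h\Gamma^h\big|_{h=0}
=\nabla f^*-f_y^*\nabla V-f_z^*(\sigma^*\nabla V_x+V_x\nabla\sigma^*)
 -(\nabla B^*)\nabla V-\sigma^*V_{xx}\nabla\sigma^*,
\]
where $(\nabla B)p:=\sum_jp_j\nabla B_j$. On each sample path, $\bX^*+h$ stays
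in a compact set for $|h|\le1$. By (A1), the difference quotients of both
integrands are then bounded uniformly in time and $h$. They therefore converge
a.s.\ in $L^2(s,T)$, and both integrals converge in probability.

Take $h=\varepsilon e_i$ in \eqref{key}, where $e_i$ is a coordinate vector,
and divide by $\varepsilon$. The limit is nonnegative as
$\varepsilon\downarrow0$ and nonpositive as $\varepsilon\uparrow0$, so it is
zero. This holds a.s.\ for each $t$, hence for all $t$ by continuity. That is,
\begin{equation}\label{grad}
d(\nabla V)=\Gamma'\,dt+\sigma^*\nabla V_x\,dW.
\end{equation}

\emph{Step 3: multiply by $q$.}
The linear equation for $q$ has the unique solution given in \eqref{rel}.
Define $p:=q\nabla V$ and $k:=q(\sigma^*\nabla V_x+f_z^*\nabla V)$. Their third
components are zero, and $p(T)=-q(T)\nabla\phi$. By \eqref{grad} and the
product rule,
\begin{align*}
dp&=q\,(\Gamma'+f_y^*\nabla V+f_z^*\sigma^*\nabla V_x)\,dt+k\,dW\\
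&=-\big((\nabla B^*)p+k_1\nabla\sigma^*-q\nabla f^*\big)dt+k\,dW
 =-\nabla H^*\,dt+k\,dW.
\end{align*}
Since $\nabla V$ is bounded, $\E\sup|p|^2<\infty$. Since
$|\nabla H^*|\le C(|p|+|k|+q)$, It\^o's formula for $|p|^2$ gives
$\E\int_s^\tau|k|^2dt\le C+\frac12\E\int_s^\tau|k|^2dt$ along a localizing
sequence of times $\tau$, so $k$ is square integrable. Hence $(p,q,k)$ solves
\eqref{adj}. Finally, $H$ does not involve $p_3$. The first two components of
the backward equation thus form a Lipschitz BSDE, whose solution is unique
\cite{PP}, and they determine $p_3$ by integration.
\end{proof}

\begin{remark}\label{compare}
Theorem 3.2 of \cite{SZ} assumes in addition that $V\in C^{1,3,2}$, that
$V_{tx}$, $V_{tx_1}$ and $\partial_{x_1}V_{xx}$ are continuous, that $\U$ is
convex, and that the coefficients are differentiable in $u$. None of this is
used above.

We have corrected misprints in its statement. The exponent of $q$ is printed
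there as $\int f_y^*\,dW-\frac12\int|f_z^*|^2dr$, which does not solve the
equation for $q$. Also, $f_y^*$ must be the derivative in $y$, and the
$z$-argument of $f_y^*,f_z^*$ must be $Z^*=-\sigma^*V_x$.

The formulation in \cite{SZ} nominally allows $\delta=0$. Then $x_1\equiv0$,
and the value function does not determine $V_{x_1}$. That delay-free problem is
covered by Theorem \ref{main} on substituting $x_1=0$, $x_2=x$ in the
coefficients and taking any $\delta>0$.
\end{remark}

\begin{remark}
The equation for $p_3$ has no martingale term, so the existence of an adapted
solution is not automatic. The condition $p_3\equiv0$ is a hypothesis in
\cite{OS}, \cite[Theorem 3.1]{SZ} and \cite[Theorem 4.1]{MS}. In the setting of
Theorem \ref{main}, it follows by translating in the direction $x_2$, on which
$V$ does not depend.
\end{remark}

\section{Application to a Portfolio Problem with Memory}

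We consider a variant of the market of Chang et al.\ \cite{CPY} and
\cite[Section 4]{SZ}. Let $r_0$ be the interest rate, $\mu_0\ge r_0$ the mean
return of the risky asset and $\sigma_0$ its volatility. Put
$\theta=e^{\lambda\delta}\mu_2$ and $\zeta=x+\theta x_1$, and assume, as in
\cite{SZ}, that the memory coefficients satisfy
$\mu_1=\theta(\lambda+r_0+\theta)$. A manager holds the amount $u\zeta$ in the
risky asset, with $u\in\U=[0,1]$, and receives a terminal fee $g(\zeta)$
discounted at rate $\rho$:
\[
b=r_0x+\mu_1x_1+\mu_2x_2+(\mu_0-r_0)u\zeta,\qquad\sigma=\sigma_0u\zeta,\qquad
f=-\rho y,\qquad\phi=g(\zeta).
\]
The fee is the smoothed call $g\in C^2(\R)$ with $g=0$ on $(-\infty,0]$ and
$g''(\zeta)=\zeta e^{-\zeta}$ for $\zeta>0$. Both $g'$ and $g''$ are bounded,
and (A1), (A2) hold.

Here $\hat b=(r_0+\theta+(\mu_0-r_0)u)\zeta$, so \eqref{correct} is satisfied.
Define
\[
v(t,\zeta):=-e^{-\rho(T-t)}\,\E\,g(\zeta M_{T-t}),\qquad
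M_t:=\exp\big\{(\mu_0+\theta-\tfrac12\sigma_0^2)t+\sigma_0W(t)\big\}.
\]
Differentiation under the expectation and It\^o's formula show that
$v\in C^{1,2}$ and that the expression in braces in \eqref{oneD} vanishes at
$u=1$. This is its minimum, because $\zeta v_\zeta\le0$ and
$v_{\zeta\zeta}\le0$. By Theorem \ref{red}, $V=v(t,x+\theta x_1)$ solves
\eqref{HJB}. Its gradient is bounded, so Lemma \ref{gap} with $\tau=T$ shows
that $V$ is the value function and that $u^*\equiv1$ is optimal. With
$\zeta^*=X^*+\theta X_1^*$, Theorem \ref{main} gives $q(t)=e^{-\rho(t-s)}$ and
\[
p_1=q\,v_\zeta(t,\zeta^*),\qquad
k_1=q\,\sigma_0\zeta^*v_{\zeta\zeta}(t,\zeta^*),\qquad
(p_2,k_2)=\theta\,(p_1,k_1),\qquad p_3=0.
\]
We have $v_{\zeta\zeta}=0$ for $\zeta\le0$, while
$v_{\zeta\zeta}/\zeta\to-e^{-\rho(T-t)}\E M_{T-t}^3<0$ as $\zeta\downarrow0$.
So for every $t$ the derivative $V_{xxx}$ fails to exist on the line $\zeta=0$,
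and the smoothness hypothesis of \cite[Theorem 3.2]{SZ} is not met.

\section{Conclusion}

Under (A1)--(A3) and continuity of $V_{xx_1}$, the backward adjoint equations
are the first order conditions at $h=0$ for the single identity \eqref{key}.
Translations in $x$ and $x_1$ identify $(p_1,k_1)$ and $(p_2,k_2)$, and
translation in $x_2$ gives $p_3=0$. Smoothness of the value function remains an
assumption, as it is in \cite[Theorem 3.2]{SZ}. Under the hypotheses of Theorem
\ref{red}(ii), classical solvability of the HJB equation is equivalent to that
of a one-dimensional equation without delay, and it can fail when that equation
is degenerate.

\end{document}
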